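\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{Why No New Turns? Deleting One Candidate Explains\\
Shape Transfer in Best-of-$N$ Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shape transfer theorem of Gui et al.\ says that the value of
best-of-$N$ (BoN) selection, as a function of $N$, turns no more often
than true reward does as a function of score quantile. Existing proofs
count the zeros of a Laplace transform or cite total positivity. We prove
the full theorem by deleting one random candidate from a pool. Deletion
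replaces each reward by a number between it and the next, and it preserves
the BoN value at every smaller budget. The BoN values can therefore be read
off the rank profile from left to right. This gives the number of turns,
their order and the finite-pool version at once. It also gives more: a
continuous calibration curve passes through all the BoN values in order.
We then prove the other theorem of Gui et al., the hazard trichotomy, from
the single fact that $xe^{\lambda x}$ is nondecreasing in $\lambda$.
\end{abstract}

\section{Introduction}

Best-of-$N$ (BoN) selection draws $N$ responses and keeps the one that a
reward model scores highest. When the reward model is imperfect, the true
value $V_N$ of this choice can rise, fall and rise again as $N$ grows. If
$Q(u)$ is the mean true reward at score quantile $u$, then
\[
 V_N=\int_0^1Q(u)\,Nu^{N-1}\,\dd u .
\]
Gui et al.~\cite{Gui} answer two questions about this curve.
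\textbf{1) Shape:} $V$ has no more turns than $Q$, and when the counts
agree, the turns come in the same order. \textbf{2) Limit:} under additive
noise, $Q$ ends at an exponentially tilted prior mean. Our main target is
the first result, which has the harder proof. We prove both.

The shape theorem has been treated as a statement about the signs of
$V_{N+1}-V_N$. It is easier to follow the values themselves. Rank a pool of
$K$ candidates by score, let their rewards be $r_1,\dots,r_K$, and delete
one at random. The $j$th survivor has expected reward
\begin{equation}
\label{eq:delete}
 r'_j=\Big(1-\frac jK\Big)r_j+\frac jK\,r_{j+1},\qquad 1\le j<K .
\end{equation}
Any continuous curve that passes through the old rewards in order also
passes through the new ones in order. Continue until one candidate is left.
The last entries of the successive lists are the BoN values of the pool.
\textbf{The BoN curve is a subsequence of the interpolated rank profile,
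and taking a subsequence cannot create a turn.}

\begin{itemize}
\item We prove shape transfer for every $Q$ of bounded variation, including
the equality clause, from~\eqref{eq:delete}, the intermediate value theorem
and one Riemann-sum limit.
\item The same argument covers finite pools. For continuous $Q$ it gives
$V_N=Q(t_N)$ with $t_1\le t_2\le\cdots$, which controls the size of each
rise and fall as well as its sign.
\item We derive all three tail regimes from one comparison of the posterior
mean with a tilted prior mean.
\end{itemize}

\section{Related Work}

\paragraph{Turning points of BoN.}
Khalaf et al.~\cite{Khalaf} study reward hacking through the quantile
representation and total positivity. Theorems~\ref{thm:shape}
and~\ref{thm:hazard} below are Theorems 3.2 and 3.3 of Gui et
al.~\cite{Gui}, who prove the first by Laguerre's method for Descartes'
rule of signs. Misra et al.~\cite{Misra} bound the number of turns by the
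sign changes of a tail covariance. That is a different and sometimes
sharper bound, which we do not reprove. Their proof cites the
variation-diminishing theorem for totally positive kernels~\cite{Karlin}.
Comparing the sign changes of a function with those of its moments goes
back to Fekete and Fej\'er; see \cite{Fejer} and \cite[Part~V]{PS}.
Section~\ref{sec:compare} compares these routes with ours.

\paragraph{Deletion and corner cutting.}
Both of our ingredients are classical. Equation~\eqref{eq:delete} is the
triangle rule for order statistics~\cite{Cole}, and its derivation by
dropping a random observation is standard~\cite{DN}. Proving variation
diminution by repeatedly averaging neighbours is the corner-cutting method
of spline theory, used by Lane and Riesenfeld~\cite{LR} and by de Boor and
DeVore~\cite{dBD}. Our contribution is to see that the triangle rule is a
corner-cutting scheme whose output is the BoN curve, so that increments and
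their kernel are never needed.

\paragraph{Posterior means at extreme scores.}
The effect of error tails on a posterior mean is an old subject in Bayesian
robustness \cite{Dawid,OHagan,PSanso}. Kwa et al.~\cite{Kwa} study it for
reward misspecification. Our Lemma~\ref{lem:sandwich} is a monotone
likelihood ratio comparison in the sense of Karlin and Rubin~\cite{KR}.
Writing the likelihood ratio as an integral of the hazard slope follows
\cite{Gui}; we centre that ratio at the posterior mean.

\section{Problem Setup and Ordered Representation}
\label{sec:theory}

This section states the two theorems and the lemma behind each.
Appendix~\ref{app:proofs} has complete proofs, which use none of the cited
results.

\subsection{Quantiles and pools}

Let $(R_i,S_i)$ be i.i.d.\ copies of a pair $(R,S)$ of true reward and proxy
score. Assume that $R$ is integrable, with mean $\mu$, and that $S$ has a
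continuous distribution function $F_S$. Let $V_N$ be the expected reward of
the highest-scoring pair among the first $N$, and put
\[
 \Delta V_N=V_{N+1}-V_N,\qquad Q(u)=\E[R\mid F_S(S)=u].
\]
The quantiles $U_i=F_S(S_i)$ are independent and uniform, and almost surely
the winner has the largest one, $U_{(N)}$. Conditioning on the quantiles
gives
\begin{equation}
\label{eq:value}
 V_N=\E\,Q(U_{(N)}),\qquad \Pr(U_{(N)}\le u)=u^N .
\end{equation}
We use the model only through~\eqref{eq:value}, so the shape results also
hold when $V$ and $Q$ are averaged over prompts. Since $U_{(N)}\uparrow1$
almost surely,
\begin{equation}
\label{eq:end}
 V_N\to Q(1^-)\quad\text{whenever $Q$ is bounded and this limit exists.}
\end{equation}

A \emph{pool} is a list $r=(r_1,\dots,r_K)$ of rewards in increasing order
of score. For $N\le K$ its BoN value is $v_N(r)=\E\,r_{\max A}$, where $A$
is a uniformly random $N$-element subset of $\{1,\dots,K\}$.

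\subsection{BoN reads the profile from left to right}

\begin{lemma}[Ordered values]
\label{lem:pool}
Let $x_1\le\dots\le x_K$, let $f$ be continuous on $[x_1,x_K]$, and let
$r_j=f(x_j)$. Then there are $t_1\le\dots\le t_K$ in $[x_1,x_K]$ with
$v_N(r)=f(t_N)$ for every $N\le K$.
\end{lemma}

For a sequence, $S^-$ denotes the number of sign changes after zeros are
removed. For $Q$ of bounded variation, consider partitions of $(0,1)$ into
intervals, called \emph{blocks}, on which the Stieltjes measure $\dd Q$ is
alternately nonnegative (label $+$) and nonpositive (label $-$). A block
may be a single point. Then $S^-(\dd Q)$ is the least number of blocks
minus one, or $\infty$ if no finite partition exists.

\begin{theorem}[Shape transfer \cite{Gui}]
\label{thm:shape}
If $Q$ has bounded variation, then
\[
 S^-\big((\Delta V_N)_{N\ge1}\big)\le S^-(\dd Q).
\]
When the two counts are the same finite number, the signs occur in the same
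order. In particular:
\begin{enumerate}
\item[(a)] A nondecreasing $Q$ gives a nondecreasing $V$.
\item[(b)] If $Q$ is nondecreasing up to some $u_\star$ and nonincreasing
afterwards, then $V$ is single-peaked. If $Q$ is also strictly decreasing
on some $(u_1,1)$, the peak is attained at a finite budget.
\item[(c)] $V$ has at most as many local extrema as $Q$.
\end{enumerate}
\end{theorem}

As in \cite{Gui}, a local extremum means a reversal of direction, and sign
order refers to a finite minimal partition. Lemma~\ref{lem:pool} has two
further consequences.

\begin{corollary}[Pools and continuous profiles]
\label{cor:more}
\leavevmode
\begin{enumerate}
\item[(i)] Every pool satisfies
$S^-\big((v_{N+1}(r)-v_N(r))_{N<K}\big)\le S^-\big((r_{j+1}-r_j)_{j<K}\big)$.
\item[(ii)] If $Q$ is continuous on $[0,1]$, of bounded variation or not,
there are $t_1\le t_2\le\cdots$ in $[0,1]$ with $V_N=Q(t_N)$ for all $N$.
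\end{enumerate}
\end{corollary}

Part (i) is the sign bound in \cite[Proposition A.1]{Gui}. Part (ii) says
that any succession of gains and losses along $V$ also occurs along $Q$,
between exactly the same reward levels.

\subsection{Bounds on the hazard slope bound the posterior mean}

Now let $S=R+\varepsilon$, where $R\in[r_{\min},r_{\max}]$ is independent of
$\varepsilon$. Assume that $\varepsilon$ has a density $p>0$ with $\log p$
locally absolutely continuous, and call $\psi=-(\log p)'$ the hazard slope.
The posterior mean and the tilted prior mean are
\[
 G(s)=\E[R\mid S=s]=\frac{\E[R\,p(s-R)]}{\E[p(s-R)]},\qquad
 m(\lambda)=\frac{\E[Re^{\lambda R}]}{\E[e^{\lambda R}]}
 \quad(\lambda\in\mathbb R).
\]
Thus $Q=G\circ F_S^{-1}$. Set $m(\infty)=r_{\max}$.

\begin{lemma}[Tilt comparison]
\label{lem:sandwich}
Let $a,b,s$ be real. If $\psi\ge a$ almost everywhere on
$[s-r_{\max},s-r_{\min}]$, then $G(s)\ge m(a)$. If $\psi\le b$ almost
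everywhere there, then $G(s)\le m(b)$.
\end{lemma}

\begin{theorem}[Hazard trichotomy \cite{Gui}]
\label{thm:hazard}
Suppose that $\psi(t)\to\lambda_\star\in[0,\infty]$ as $t\to\infty$, and
that $r_{\max}$ lies in the support of $R$. Then
\[
 \lim_{s\to\infty}G(s)=\lim_{u\uparrow1}Q(u)=\lim_{N\to\infty}V_N
 =m(\lambda_\star).
\]
\begin{itemize}
\item If $\lambda_\star=\infty$, the limit is $r_{\max}$.
\item If $0<\lambda_\star<\infty$, it lies strictly between $\mu$ and
$r_{\max}$, unless $R$ is constant.
\item If $\lambda_\star=0$, it is $\mu$, and $V$ attains its maximum as soon
as some $V_N$ exceeds $\mu$.
\end{itemize}
\end{theorem}

Table~\ref{tab:families} classifies the error families named in \cite{Gui}.
Mixtures are treated in Appendix~\ref{app:hazard}.

\begin{table}[ht]
\caption{Hazard slopes for large $t$, obtained by differentiating $-\log p$.}
\label{tab:families}
\centering\small
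\medskip
\begin{tabular}{lll}
\toprule
Right tail of the error & $\psi(t)$ & $\lambda_\star$\\
\midrule
Gaussian & $t/\sigma^2$ & $\infty$\\
$e^{-t^\beta}$ with $\beta>1$, $\beta=1$, $\beta<1$
 & $\beta t^{\beta-1}$ & $\infty$, $1$, $0$\\
Laplace; logistic (scale $b$) & $1/b$; $\tanh(t/(2b))/b$ & $1/b$\\
$t^ke^{-\lambda t}$ & $\lambda-k/t$ & $\lambda$\\
Student-$t_\nu$; Pareto & $(\nu+1)t/(\nu+t^2)$; $(\alpha+1)/t$ & $0$\\
Log-normal & $\big(1+(\log t-\theta)/\sigma^2\big)/t$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Example and Comparison}
\label{sec:compare}

\subsection{A pool of four}

Applying~\eqref{eq:delete} three times gives
\[
 (0,12,24,\mathbf{12})\to(3,18,\mathbf{15})\to(8,\mathbf{16})
 \to(\mathbf{12}).
\]
The bold entries, read backwards, are $(v_1,v_2,v_3,v_4)=(12,16,15,12)$.
The polygon through $0,12,24,12$ meets $12$ and $16$ on its way up, then
$15$ and $12$ on its way down.

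\subsection{What deletion removes}

The three earlier routes to shape transfer that we know all start from a
formula for the increments, such as
$\Delta V_N=\int u^N(1-u)\,\dd Q(u)$.

\emph{Counting zeros.} The proof in \cite{Gui} extends $N$ to a real
variable and introduces a class of signed measures closed under
multiplication by logarithms. It differentiates under the integral and
inducts with Rolle's theorem. The order of signs needs a separate large-$N$
estimate. Finite pools need a second proof, through the
Lindstr\"om--Gessel--Viennot lemma and \cite{Karlin}.

\emph{Citing total positivity.} This route is brief, but the theorem it
cites is a more general form of the claim to be proved.

\emph{Inducting on moments.} The shortest self-contained alternative we know
is the discrete form of Laguerre's argument. Multiplying the measure by
$u-c$ removes a sign change at $c$ and replaces its moments $a_N$ by
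$a_{N+1}-ca_N$. A discrete Rolle lemma then tracks the number and order of
the signs. This avoids differentiation, but it keeps the increment formula,
the changing signed measure and the sign-counting lemma.

Deletion needs none of those three. Its induction involves no signs, its
only computation is the probability $j/K$, and the sign order and the
finite-pool case come with the inequality. The cost is one use of bounded
convergence, to pass from pools to $Q$.

For the trichotomy the saving is smaller. The proof in \cite{Gui} uses
uniform convergence of weights when $\lambda_\star<\infty$ and a posterior
concentration estimate when $\lambda_\star=\infty$.
Lemma~\ref{lem:sandwich} replaces both.

\section{Conclusion}

BoN cannot create a turn because its values already lie along the rank
profile, in order. Under additive noise, the end of that profile is
squeezed between tilted prior means. Each of the two theorems of Gui et
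al.\ thus reduces to a statement that an average lies between its extremes.

\subsection*{AI use statement}

This note was written by an AI system. The proofs have not been machine
checked. The classical references are given for attribution, in part from
memory, and no proof depends on them.

\appendix

\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

Appendices~\ref{app:pool} and~\ref{app:shape} contain the whole proof of
shape transfer, and Appendix~\ref{app:more} gives its by-products.
Appendix~\ref{app:hazard} proves the trichotomy and can be read separately.

\paragraph{Conventions.}
When $Q$ has bounded variation we take its right-continuous version, as in
\cite{Gui}, and set $Q(1)=Q(1^-)$. This changes no $V_N$. The measure
$\dd Q$ has no mass at $1$, and $\dd Q((x,y])=Q(y)-Q(x)$ for $0<x<y\le1$.

\subsection{Deletion: proof of Lemma~\ref{lem:pool}}
\label{app:pool}

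We induct on $K$. Since $v_K(r)=r_K$, take $t_K=x_K$. This settles $K=1$.

For $K>1$, delete a uniformly random candidate. The $j$th survivor is
candidate $j+1$ if the deleted index is at most $j$, and candidate $j$
otherwise. Its expected reward is therefore the number $r'_j$
in~\eqref{eq:delete}. For $N<K$, choose $N$ of the $K-1$ surviving positions
uniformly and independently of the deletion. By symmetry this selects a
uniform $N$-element subset of the original pool. Averaging over the
deletion first gives $v_N(r)=v_N(r')$.

As $r'_j$ lies between $f(x_j)$ and $f(x_{j+1})$, it equals $f(y_j)$ for
some $y_j\in[x_j,x_{j+1}]$. The induction hypothesis, applied to
$y_1\le\dots\le y_{K-1}$, supplies $t_1\le\dots\le t_{K-1}$ in $[x_1,x_K]$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:shape}}
\label{app:shape}

\paragraph{Step 1: large pools approximate $V$.}
Let $r^K=(Q(1/K),Q(2/K),\dots,Q(1))$ and fix $N$. The indices
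$\lceil KU_1\rceil,\dots,\lceil KU_N\rceil$ are distinct with probability
tending to one as $K\to\infty$. Given this event, they form a uniform
$N$-element subset of $\{1,\dots,K\}$. Since $Q$ is bounded and
right-continuous, bounded convergence gives
\begin{equation}
\label{eq:limit}
 v_N(r^K)=\E\big[Q(\lceil KU_{(N)}\rceil/K)\bigm|\text{distinct indices}\big]
 \longrightarrow\E\,Q(U_{(N)})=V_N .
\end{equation}

\paragraph{Step 2: every alternation of $V$ occurs in $Q$.}
We may assume $k=S^-(\dd Q)<\infty$. Fix any partition into blocks.
Suppose that $\Delta V_{N_1},\dots,\Delta V_{N_\ell}$, with
$N_1<\dots<N_\ell$, are nonzero and have alternating signs
$\sigma_1,\dots,\sigma_\ell$. We claim that
\begin{equation}
\label{eq:claim}
 \text{some $\ell$ blocks, read from left to right, have labels }
 \sigma_1,\dots,\sigma_\ell .
\end{equation}
By~\eqref{eq:limit}, for large $K$ each difference
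$v_{N_i+1}(r^K)-v_{N_i}(r^K)$ has sign $\sigma_i$. Apply
Lemma~\ref{lem:pool} to the polygon $f$ with vertices $(j/K,Q(j/K))$. Then
$f(t_{N_i+1})-f(t_{N_i})$ has sign $\sigma_i$, so the slope of $f$ has sign
$\sigma_i$ at some non-vertex point $z_i\in(t_{N_i},t_{N_i+1})$. These
points increase with $i$. The cell $(j/K,(j+1)/K]$ containing $z_i$ has
$\dd Q$-mass of sign $\sigma_i$, so it meets a block labelled $\sigma_i$.
Because the signs alternate, successive cells are distinct, and so are
successive blocks. Both therefore run from left to right, which
proves~\eqref{eq:claim}.

For a minimal partition,~\eqref{eq:claim} gives $\ell\le k+1$, which is the
inequality. If $\ell=k+1$, every block is used, which is the equality
clause. When $k=0$ we must also check that $V$ has a nonzero increment
whenever $\dd Q\ne0$. In that case $Q$ is monotone and nonconstant, so
$V_1=\int_0^1Q\ne Q(1)=\lim_NV_N$.

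\paragraph{Consequences.}
Part (a) is~\eqref{eq:claim} with the single block $+$, and (c) restates the
inequality. In (b) the blocks are $+,-$, or just one of these, with any atom
at $u_\star$ assigned according to its sign. By~\eqref{eq:claim}, $V$ never
rises after a fall, so it is single-peaked. If $Q$ strictly decreases on
$(u_1,1)$, fix $w\in(u_1,1)$. Splitting~\eqref{eq:value} at $u_1$ and $w$
gives
\[
 V_N-Q(1)\ \ge\ \big(Q(w)-Q(1)\big)(w^N-u_1^N)-2\|Q\|_\infty u_1^N ,
\]
which is positive for large $N$. By~\eqref{eq:end}, $V$ is then a convergent
sequence with a term above its limit, so it attains its maximum.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:more}, and the stopping rule}
\label{app:more}

(i) Apply Lemma~\ref{lem:pool} to the polygon with vertices $(j,r_j)$. As
in Step~2, alternating increments of $v_N(r)$ give edges whose slopes
$r_{j+1}-r_j$ have the same signs in the same order.

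(ii) Apply Lemma~\ref{lem:pool} with $f=Q$ and $x_j=j/K$. This gives
$v_N(r^K)=Q(t^K_N)$ with $t^K_1\le\dots\le t^K_K$. Along a diagonal
subsequence of $K$, every $t^K_N$ converges to some $t_N$. The limits are
ordered, and $V_N=Q(t_N)$ by~\eqref{eq:limit} and continuity.
\hfill$\square$

\paragraph{The stopping rule.}
Gui et al.\ add that, for single-peaked $Q$, the first $N$ with
$\Delta V_N\le0$ is optimal. This also follows from part (b). For a bounded
nondecreasing $g$ that is nonconstant on $(0,1)$, the sequence
$\E\,g(U_{(N)})$ is strictly increasing, because
$g(U_{(N+1)})\ge g(U_{(N)})$ with strict inequality on an event of positive
probability. This settles the case $u_\star=1$. If $u_\star<1$ and
$\Delta V_N\le0<\Delta V_M$ for some $M>N$, subtract a small positive
multiple of $g(u)=\max(u-u_\star,0)$ from $Q$. The new profile is still
single-peaked, but its BoN curve falls at $N$ and rises at $M$. This
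contradicts (b).

\subsection{Proof of Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:hazard}}
\label{app:hazard}

Put $h_\lambda(x)=xe^{\lambda x}$. This is nondecreasing in $\lambda$ for
every real $x$, and strictly increasing if $x\ne0$. By the definition of
$m$,
\begin{equation}
\label{eq:sign}
 \E\,h_\lambda(R-c)\ \text{ has the sign of }\ m(\lambda)-c .
\end{equation}

\paragraph{Step 1: the comparison.}
Let $c=G(s)\in[r_{\min},r_{\max}]$. For $r\ne c$ we have
$p(s-r)/p(s-c)=e^{\lambda_r(r-c)}$, where $\lambda_r$ is the average of
$\psi$ between $s-r$ and $s-c$. The value $r=c$ contributes zero below. If
$\psi\ge a$ on $[s-r_{\max},s-r_{\min}]$, then $\lambda_R\ge a$, so
\[
 0=\frac{\E[(R-c)\,p(s-R)]}{p(s-c)}=\E\,h_{\lambda_R}(R-c)
 \ \ge\ \E\,h_a(R-c).
\]
By~\eqref{eq:sign}, $m(a)\le c$. If $\psi\le b$, the same argument with the
inequality reversed gives $c\le m(b)$. This proves
Lemma~\ref{lem:sandwich}.

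\paragraph{Step 2: the limit.}
The function $m$ is continuous on $\mathbb R$ because $R$ is bounded. It is
also continuous at $\infty$. Indeed, for $c<r_{\max}$ we have $\Pr(R>c)>0$,
so $\E\,h_\lambda(R-c)\uparrow\infty$ by monotone convergence, and
eventually $c<m(\lambda)\le r_{\max}$.

The lemma gives $\liminf_{s\to\infty}G(s)\ge m(a)$ for every real
$a<\lambda_\star$, and $\limsup_{s\to\infty}G(s)\le m(b)$ for every real
$b>\lambda_\star$. Also $G\le m(\infty)$. Hence $G(s)\to m(\lambda_\star)$.
Since $S$ has a positive density, $F_S^{-1}(u)\to\infty$ as $u\uparrow1$.
So $Q$ has the same limit, and by~\eqref{eq:end} so does $V$.

\paragraph{Step 3: the regimes.}
By definition, $m(\infty)=r_{\max}$ and $m(0)=\mu$. For $0<\lambda<\infty$
and nonconstant $R$,
\[
 \E\,h_\lambda(R-\mu)>\E\,h_0(R-\mu)=0>\E\,h_\lambda(R-r_{\max}),
\]
so $\mu<m(\lambda)<r_{\max}$ by~\eqref{eq:sign}. If $\lambda_\star=0$ and
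some $V_N>\mu$, then $V$ has a term above its limit and attains its
maximum.

Finally, consider a mixture $p=(1-\eta)p_0+\eta p_1$ with $0<\eta\le1$. Let
$p_0$ have an exponential or generalised Gaussian tail with $\beta\ge1$,
and let the hazard slope $\psi_1$ of $p_1$ tend to zero. Then $|p_0'(t)|$
decays at least exponentially, whereas $\log p_1(t)=o(t)$. Thus
\[
 |\psi|\le\frac{|p_0'|}{\eta\,p_1}+|\psi_1|\longrightarrow0,
\]
and the mixture has $\lambda_\star=0$. \hfill$\square$

\end{document}
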